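# How Much Context Does Chain-of-Thought Need? Sharp Window Thresholds and Model-Generated Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot Chain-of-Thought (CoT) can be run with all earlier steps in view (Coherent CoT) or with only the last one (Stepwise ICL). For two-step chains and linear attention, the former is known to have smaller loss. We determine how much history a long chain needs. Consider $L$ linear steps in dimension $d$, $D$ demonstrations, a window of $w$ earlier steps, and $k$ attention passes per step. For orthogonal steps we find the optimal high-dimensional loss exactly. It vanishes as $L\to\infty$ if and only if $kw\ge2$ and $D/d\ge\big(\frac{kw+1}{kw-1}\big)^2$. For general linear steps with condition number $\kappa>1$, the worst-case loss drops from trivial to zero at $kw\sim\log L/\big(2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. The lower bounds allow arbitrary weights, $o(d)$ heads, and unlimited memory and nonlinear computation on the query. Finally, for orthogonal steps, showing $r$ model-generated wrong values per step multiplies the effective window by exactly $2r+1$.

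## 1 Introduction

Few-shot CoT prompting shows a language model several worked solutions and asks it to solve a new problem step by step [1]. In theoretical work, the steps are often separated from each other: the prompt is filtered so that each step becomes its own in-context learning (ICL) problem [2]. Cui et al. [3] call this Stepwise ICL and compare it with Coherent CoT, which keeps every earlier step. For a two-step chain and linear attention with diagonal weights, they show that coherence lowers the $1/D$ term of the loss. They attribute the gain to self-correction.

However, self-correction matters most in long chains, where errors accumulate and keeping the whole history is expensive. A two-step comparison cannot tell whether history stops this accumulation or only slows it. Nor can it tell how much history is enough. We answer both questions for linear attention, using a sliding window that interpolates between the two schemes.

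Our **first contribution** is the exact optimal loss for chains of orthogonal maps, for every length, window and number of passes. Long chains show a phase transition. With one pass per step, Stepwise ICL becomes no better than predicting zero, at every ratio $D/d$. Keeping one more step makes the loss vanish precisely when $D\ge9d$. Keeping two more lowers this threshold to $4d$.

Our **second contribution** treats general linear steps. An arbitrarily small distortion of the intermediate steps can defeat every bounded window. The required window is then logarithmic in the length of the chain, and we find its leading constant.

Our **third contribution** concerns the error-aware demonstrations proposed in [3]. We compute exactly how much context the model's own wrong steps replace. We also show that wrong steps from an unrelated linear rule replace none.

## 2 Related Works

**Empirical Insights in Long CoT.** Several systems reason for many steps while discarding most of their history [4, 5]. Pushkin and Abbe [6] observe that fully isolated steps make errors irreversible, and that some local context permits recovery. Nadgir et al. [7] report that much of the accuracy survives under a short sliding window.

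**Theories in ICL and CoT.** A linear attention layer can perform a gradient step on in-context regression [8, 9]. Li et al. [2] execute a composition by solving each filtered step to high accuracy. Huang et al. [10] show that CoT enables multi-step gradient descent, and Takanami and Pehlevan [11] derive its high-dimensional error and phase diagram. In [10, 11], a single regression problem stays in view throughout. Zhang et al. [12] bound error accumulation tightly in terms of Lipschitz constants. To our knowledge, no earlier work determines the window that an optimal model needs.

**Mathematical Tools.** Polynomials without low-order terms are called *incomplete*. The interval on which they can approximate was found by Lorentz, Saff and Varga, and von Golitschek [13–15]; see also [16]. That classical phenomenon underlies Theorem 3.2, and we prove the $L^2$ form that we need. With an unlimited window, our extremal problem is the one from average-case optimization [17]. Our lower bounds adapt the reduction of adaptive queries to Krylov spaces [18] and the lazy sampling of Haar matrices [19]. The hard instance in Theorem 3.3 is built from the extrapolation design of Hoel and Levine [20].

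## 3 Theoretical Results

Section 3.1 gives the setup. Section 3.2 shows that a bounded window can suffice for orthogonal chains of any length. Section 3.3 shows that general chains need a logarithmic window.

### 3.1 Model Setup

**Data generation process.** A task consists of matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$. For each example $i\in\{1,\dots,D\}$, and for the query $i=q$,
$$z_{0,i}=x_i,\qquad z_{t,i}=W_tz_{t-1,i},\qquad y_i=z_{L,i}.$$

**Assumption 3.1 (Orthogonal Chains).** The $W_t$ are Haar orthogonal, the inputs $x_1,\dots,x_D,x_q$ are $N(0,I_d)$, and all of these are independent.

**Model architecture.** At step $t$, the steps in $V_t=\{\max(0,t-w),\dots,t\}$ are *visible*. Let column $i$ of $E_t$ stack the visible steps of example $i$. Whatever its weights, a linear attention head reads the examples only through the product of $E_tE_t^\top/D$ with a vector. The blocks of this matrix are
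$$G_{ts}=\frac1D\sum_{i=1}^Dz_{t,i}z_{s,i}^\top .$$
This motivates the following definition.

**Definition 3.1 ($(w,k)$-Model).** The model receives $x_q$ and makes $k$ passes at each step $t=1,\dots,L$. In a pass, each of $H$ heads submits vectors $(v_s)_{s\in V_t}$ and receives $\big(\sum_{s\in V_t}G_{s's}v_s\big)_{s'\in V_t}$. The submitted vectors and the final prediction $\hat y_q$ are arbitrary measurable, possibly randomized, functions of $x_q$ and the outputs of all completed passes.

The definition covers step-dependent weights, residual connections and MLPs on the query token. With $k=1$, Stepwise ICL has $w=1$ and Coherent CoT has $w=L$.

**Training objectives.** As in [3], only the final response is scored:
$$\mathcal L=\mathbb E\|\hat y_q-y_q\|^2\big/\,\mathbb E\|y_q\|^2 .$$
Predicting zero has loss $1$. Under Assumption 3.1, let $d,D\to\infty$ with $d/D\to\gamma\in(0,\infty)$. We write $\mathcal L^*(L,w,k)$ for the infimum of $\liminf_d\mathcal L$ over all sequences of $(w,k)$-models with $H=o(d)$.

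### 3.2 Between Stepwise ICL and Coherent CoT

Put $a=(1-\sqrt\gamma)^2$ and $b=(1+\sqrt\gamma)^2$. The Marchenko–Pastur law $\mu$ has density $\sqrt{(b-\lambda)(\lambda-a)}/(2\pi\gamma\lambda)$ on $[a,b]$ and mass $(1-1/\gamma)_+$ at zero. Define
$$\mathcal P_{m,n}=\operatorname{span}\{\lambda^m,\dots,\lambda^n\},\qquad \mathcal E(m,n)=\min_{p\in\mathcal P_{m,n}}\int(1-p)^2\,d\mu .$$

**Theorem 3.1.** *Under Assumption 3.1, for all $L,w,k\ge1$,*
$$\mathcal L^*(L,w,k)=\mathcal E\big(\lceil L/w\rceil,\,kL\big).$$
*One head with deterministic scalar weights attains this value. For $k=1$, the optimal predictor can be taken to be*
$$\hat z_{0}=x_q,\qquad \hat z_{t}=\frac1D\sum_{i=1}^Dz_{t,i}\sum_{s\in V_t,\ s<t}\theta_{t,s}\,z_{s,i}^\top\hat z_{s},\qquad \hat y_q=\hat z_L .\tag{1}$$

The proof is in Appendix A.2. Formula (1) is the long-chain analogue of the predictor in [3]. Thus extra heads, memory and nonlinear processing of the query give no gain. The next theorem describes long chains.

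**Theorem 3.2.** *Under Assumption 3.1, fix $w,k$ and let $c=kw$. Then*
$$\lim_{L\to\infty}\mathcal L^*(L,w,k)=\mu\big([0,\,b/c^2]\big).$$
*This limit is zero if and only if $c\ge2$ and $1/\gamma\ge\big(\frac{c+1}{c-1}\big)^2$. If the last inequality is strict, then $\mathcal L^*(L,w,k)=\exp\big(-(2\Lambda+o(1))L/w\big)$, where*
$$\Lambda=\max_{\sqrt\gamma<\zeta\le1}\Big[\log\frac{\zeta-\sqrt\gamma}{1-\sqrt\gamma\,\zeta}-c\log\zeta\Big]>0 .$$

The proof is in Appendix A.3. Some values of the threshold follow.

| $kw$ | 1 | 2 | 3 | 5 | 11 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Smallest $D/d$ with vanishing loss | none | 9 | 4 | 2.25 | 1.44 | $\to1$ |

**Insights from the theory.** Every pass distorts the query by the sample covariance. At least $L/w$ passes are needed to carry the query to the last step, and the remaining passes can work to undo the distortion. They succeed on eigendirections with eigenvalue above $b/(kw)^2$. All other directions are lost entirely. In the limit, context and computation matter only through their product: doubling the window is worth the same as doubling the passes.

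### 3.3 Sensitivity against Distorted Steps

We now drop Assumption 3.1. A prompt is *$\kappa$-conditioned* if every $G_{tt}$ has its spectrum in $[1,\kappa]$. The matrices $W_t$ and the example inputs are otherwise arbitrary. The loss on a fixed prompt is taken over $x_q\sim N(0,I_d)$.

**Theorem 3.3.** *Fix $\kappa>1$ and put*
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad c^*=\frac{\log L}{2\log(1/\rho)} .$$
*There is $C=C(\kappa)$ such that, for every $\varepsilon>0$ and all sufficiently large $L$, the following hold.*

1. *If $kw\ge c^*+C\sqrt{\log L}$, a $(w,k)$-model with at most $2\sqrt{kw}$ heads achieves $\|\hat y_q-y_q\|^2\le\varepsilon\|y_q\|^2$ for all $d$, all $\kappa$-conditioned prompts and all queries.*
2. *If $kw\le c^*-C\log\log L$, take any sequence of $(w,k)$-models with $H=o(d)$ and $D\ge d$. For all large $d$, some $\kappa$-conditioned prompt gives loss at least $1-\varepsilon$.*

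The proof is in Appendix A.4.

**Insights from the theory.** The longest reliable chain has length $\rho^{-(2+o(1))kw}$. For large $\kappa$, the required window is therefore about $\sqrt\kappa\log L/(4k)$.

Solving one regression per window by Chebyshev iteration guarantees an error of order $\rho^{kw}$ per window. The optimal model nearly squares this. It starts moving information out of a step while that step is visible, and keeps correcting the remainder for another full window.

In the hard prompts, the map from question to answer is still orthogonal, and only intermediate steps are distorted. By contrast, multiplying the final response by a fixed nonzero matrix leaves the loss of (1) unchanged. Indeed, it multiplies both the isotropic error and the isotropic target by that matrix. This parallels the emphasis of [3] on intermediate steps.

## 4 Extending the Window through Error-Aware Demonstrations

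Cui et al. [3] add incorrect reasoning paths to their demonstrations. In their comparison on one dataset, model-generated paths beat handcrafted ones for three of four models. We prove a separation of this kind.

### 4.1 Methodology

Step $t$ of each example now carries $r\ge1$ wrong values $\tilde z^{(1)}_{t,i},\dots,\tilde z^{(r)}_{t,i}$. They form additional rows of the prompt and are visible exactly when step $t$ is. We consider two sources of errors.

- **Model-independent errors:** $\tilde z^{(j)}_{t,i}=A_t^{(j)}z_{t,i}$, where the family of matrices $A_t^{(j)}$ is independent of the task and the inputs. This includes applying an independently drawn Haar rule to $z_{t-1,i}$.
- **Model-generated errors:** $\tilde z^{(j)}_{t,i}=G_{t,t-1}\cdots G_{t-j+1,t-j}\,z_{t-j,i}$, or zero if $j>t$. This is the output of Stepwise ICL with unit weights, started from the correct step $t-j$.

### 4.2 Main Results

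**Theorem 4.1.** *Under Assumption 3.1, model-independent errors leave $\mathcal L^*(L,w,k)$ unchanged. With model-generated errors, the optimal loss converges, as $L\to\infty$, to*
$$\mu\Big(\Big[0,\ \frac{b}{((2r+1)kw)^2}\Big]\Big).$$

The proof is in Appendix A.5. For example, a $(1,1)$-model fails on long chains at every ratio $D/d$. With one model-generated error per step, it succeeds precisely when $D\ge4d$.

The model's errors are useful because they record the distortion that the query will suffer. The mechanism is related to the transformation of example tokens in [8]. The errors are computed once per prompt and serve every query.

## 5 Conclusion

We determined how much history linear attention needs to execute a long chain. Orthogonal chains have a finite threshold, general linear chains have a sharp logarithmic one, and model-generated errors lower the former by an exact factor.

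The results concern optimal weights and final answers. They do not address training dynamics or the accuracy of intermediate outputs. The lower bounds take $d\to\infty$ at fixed $L$. They also use that attention is linear, that example tokens are not rewritten, and that the examples' inputs leave the window like any other step. The corresponding question for softmax attention remains open.

## A Proofs

### A.1 Two reductions

**Passes as steps.** Repeat each of the steps $1,\dots,L$ exactly $k$ times. This gives a chain of length $n=kL$ whose step $\tau$ is the original step $\lceil\tau/k\rceil$. Since $\lceil(\tau-kw)/k\rceil=\lceil\tau/k\rceil-w$, a $(w,k)$-model can run any $(kw,1)$-model on the new chain. We use this for the upper bounds.

**Paths.** A *path* is a sequence of steps $0=s_0,s_1,\dots,s_j$ together with passes $\tau_1<\dots<\tau_j$, such that $s_{i-1}$ and $s_i$ are both visible in pass $\tau_i$. Given matrices $B=(B_{ts})$, the *matrix of the path* is $B_{s_js_{j-1}}\cdots B_{s_1s_0}$.

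**Lemma A.1.** *Fix $L,w,k$. Suppose that*
$$G_{ts}=U_tB_{ts}U_s^\top,\qquad x_q=U_0\xi,\qquad y_q=U_L\xi,$$
*where the Haar matrices $U_0,\dots,U_L$, the vector $\xi\sim N(0,I_d)$ and the family $B$ are independent. Let $C_0=I_d$. Let $C_1,\dots,C_J$, with $J$ fixed, be functions of $B$ whose span contains the matrix of every path ending at $L$. Assume that their operator norms are bounded in probability, that $d^{-1}\operatorname{tr}(C_i^\top C_j)\to\Gamma_{ij}$ in probability, and that $(\Gamma_{ij})_{i,j\ge1}$ is invertible. Then every sequence of $(w,k)$-models with $H=o(d)$ satisfies*
$$\liminf_d\mathcal L\ \ge\ \min_{\theta\in\mathbb R^{J+1},\ \theta_0=1}\theta^\top\Gamma\theta .$$

*Proof.* Reveal $B$, $\xi$ and the model's randomness. Compute $x_q$ by evaluating $U_0$ at $\xi$. In each pass, first evaluate $U_s^\top$ at every submitted $v_s$. Then evaluate $U_{s'}$ at every $B_{s's}U_s^\top v_s$ with $s,s'$ visible. Reveal all these evaluations. They determine everything the model sees.

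At any moment, the evaluations determine each $U_s$ on a subspace $\mathcal A_s$. Conditionally on them, the $U_s$ are independent and uniform among the orthogonal extensions of these restrictions. This follows by induction from Haar invariance, since each evaluation point is determined by what was revealed earlier.

At the end, $U_LP_{\mathcal A_L^\perp}\xi$ has conditional mean zero and known norm. Hence
$$\mathcal L\ge d^{-1}\,\mathbb E\operatorname{dist}(\xi,\mathcal A_L)^2 .$$

An evaluation of $U_s^\top$ either leaves $\mathcal A_s$ unchanged or adds a uniformly random direction of $\mathcal A_s^\perp$. Without changing the law of the process, generate that direction by projecting the next unused vector from a list $g_1,\dots,g_Q$. Here $Q=kLH(w+1)$, and the $g_i$ are i.i.d. standard Gaussian vectors drawn in advance, independently of $(B,\xi)$. The effect is to add that $g_i$ to $\mathcal A_s$.

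Let $\mathcal N$ be the span of the images of the $g_i$ under all products of at most $kL$ matrices from $B$, including the empty product. Then $\dim\mathcal N=O(H)=o(d)$, and $(B,\mathcal N)$ is independent of $\xi$. By induction on $\tau$, after pass $\tau$ the space $\mathcal A_s$ lies in the span of two kinds of vectors:

- images of $\xi$ under matrices of paths that reach $s$ by pass $\tau$;
- images of the $g_i$ under products of at most $\tau$ matrices from $B$.

Thus $\mathcal A_L\subseteq\operatorname{span}(C_1\xi,\dots,C_J\xi)+\mathcal N$. With $\Pi$ the projection onto $\mathcal N^\perp$,
$$d^{-1}\operatorname{dist}(\xi,\mathcal A_L)^2\ge\min_{\theta_0=1}\theta^\top\hat\Gamma\theta,\qquad\hat\Gamma_{ij}=d^{-1}\xi^\top C_i^\top\Pi C_j\xi .$$
Given $(B,\mathcal N)$, the entry $\hat\Gamma_{ij}$ has mean $d^{-1}\operatorname{tr}(C_i^\top\Pi C_j)$ and variance at most $2\|C_i\|^2\|C_j\|^2/d$. As $I-\Pi$ has rank $o(d)$, we get $\hat\Gamma\to\Gamma$ in probability. The minimum is a Schur complement, which is continuous at $\Gamma$ by the invertibility assumption. Fatou's lemma finishes the proof. ∎

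### A.2 Proof of Theorem 3.1

Draw an independent Haar matrix $U_0$, and set
$$U_t=W_t\cdots W_1U_0,\qquad S=U_0^\top G_{00}U_0,\qquad \xi=U_0^\top x_q .$$
The $U_t$ are Haar, the objects $U_0,\dots,U_L,S,\xi$ are independent, and $G_{ts}=U_tSU_s^\top$. For the Wishart matrix $S$, the norm is bounded in probability, and $d^{-1}\operatorname{tr}S^j\to\int\lambda^jd\mu$ in probability and in mean [21]. Put $m=\lceil L/w\rceil$, $n=kL$ and $c=kw$, so that $m=\lceil n/c\rceil$.

**Lower bound.** Each move of a path advances by at most $w$ steps. So a path ending at $L$ has matrix $S^j$ with $m\le j\le n$. These monomials are linearly independent in $L^2(\mu)$, and Lemma A.1 gives $\mathcal L^*\ge\mathcal E(m,n)$.

**Upper bound.** Run (1) on the repeated chain with window $c$. Its output is $U_Lp_n(S)\xi$, where
$$p_0=1,\qquad p_\tau\in\lambda\cdot\operatorname{span}\{p_s:\max(0,\tau-c)\le s<\tau\},$$
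and the weights can realize any such choice. The loss tends to $\int(1-p_n)^2d\mu$. It remains to show that every $p\in\mathcal P_{\lceil n/c\rceil,n}$ occurs as $p_n$. This is clear for $c=1$, so let $c\ge2$.

*Case $n\le c+1$.* Take $p_\tau=\lambda^\tau$ for $\tau<n$, and form $p$ in the last step.

*Case $c+2\le n\le2c$.* Write $p=\lambda^2q$. We first find real polynomials with
$$q=g+\lambda h_1h_2,\qquad\deg g=c-1,\quad\deg h_1\le c-1,\quad\deg h_2\le n-c-2 .$$
If $q$ is constant, take $g=q+\lambda^{c-1}$, $h_1=-\lambda^{c-2}$ and $h_2=1$. Otherwise choose a real $\lambda_0\ne0$ with $q(\lambda_0)\ne q(0)$, and take
$$g=q(0)+(q(\lambda_0)-q(0))(\lambda/\lambda_0)^{c-1}.$$
Then $(q-g)/\lambda$ has degree at most $n-3$ and vanishes at $\lambda_0$. A nonzero real polynomial with a real root has real divisors of every degree up to its own. So $h_1$ and $h_2$ exist.

Now take $p_\tau=\lambda^\tau$ for $\tau<c$, and $p_c=\lambda g$. Since $p_1,\dots,p_c$ span $\mathcal P_{1,c}$, we may take $p_{c+1}=\lambda^2h_1$. Continue with $p_{c+1+j}=\lambda^jp_{c+1}$ up to index $n-1$. Because $n\le2c$, the term $p_c$ is still available at step $n$, and
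$$p_n=\lambda(p_c+h_2p_{c+1})=p .$$

*Case $n>2c$.* Write $p=\lambda^mq$ with $q\neq0$, the case $p=0$ being trivial. As $2c-2$ is even, there is a real factorization $q=q_1q_2$ with $\deg q_1=\min(\deg q,2c-2)$. Then $\lambda^2q_1\in\mathcal P_{2,2c}$ and $\lambda^{m-2}q_2\in\mathcal P_{m-2,n-2c}$. Produce the first factor in $2c$ steps. Restart the recursion from it, and produce the second factor by induction. ∎

### A.3 Proof of Theorem 3.2

We prove the following statement. *If $m\to\infty$, $n\ge m$ and $n/m\to c\in[1,\infty)$, then $\mathcal E(m,n)\to\mu([0,b/c^2])$. If moreover $\gamma<1$ and $a>b/c^2$, then $m^{-1}\log\mathcal E(m,n)\to-2\Lambda$.*

The theorem then follows from Theorem 3.1, because $\mu([0,b/c^2])=0$ exactly when $1+\sqrt\gamma\le c(1-\sqrt\gamma)$.

**Change of variable.** For $0<\alpha<b$, define within this proof
$$\rho=\frac{\sqrt b-\sqrt\alpha}{\sqrt b+\sqrt\alpha},\qquad h=\frac{(\sqrt b+\sqrt\alpha)^2}4,\qquad\lambda(\zeta)=h(1-\rho\zeta)(1-\rho/\zeta),$$
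$$M(\zeta)=\frac{\zeta-\rho}{1-\rho\zeta},\qquad f(\zeta)=\log|M(\zeta)|-c\log|\zeta| .$$
The map $\lambda$ sends the unit circle $\mathbb T$ onto $[\alpha,b]$, and sends $(\rho,1)$ increasingly onto $(0,\alpha)$. On $\mathbb T$ we have $|M|=1$ and $f=0$. Direct differentiation gives
$$\frac{\zeta M'(\zeta)}{M(\zeta)}=\frac{\sqrt{\alpha b}}{\lambda(\zeta)},\qquad\text{so}\qquad\zeta f'(\zeta)=\frac{\sqrt{\alpha b}}{\lambda(\zeta)}-c\quad\text{on }(\rho,1].\tag{2}$$
Hence $f<0$ on $(\rho,1)$ if $\alpha<b/c^2$. If $\alpha>b/c^2$, then $f$ has a positive maximum on $(\rho,1)$, attained at its only critical point there.

If $\alpha\ge a$, then for every polynomial $g$,
$$\|(1-\zeta^2)g(\lambda(\zeta))\|_{L^2(\mathbb T)}^2=C_1\int_\alpha^bg^2\sqrt{(b-\lambda)(\lambda-\alpha)}\,d\lambda\le C_2\int g^2d\mu ,\tag{3}$$
where the constants depend only on $\alpha$ and $\gamma$.

**Upper bound.** For $c=1$, take $p=0$. For $c>1$, fix $\alpha\in(b/c^2,b)$. The Poisson kernel $P(\phi)=(1-\rho^2)/|1-\rho e^{i\phi}|^2$ is at most $\sqrt{b/\alpha}<c$. So the image $\nu$ of $(c-P(\phi))\,d\phi/2\pi$ under $\phi\mapsto\lambda(e^{i\phi})$ is a positive measure of mass $c-1$ on $[\alpha,b]$.

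For $0<|\zeta|\le1$,
$$|\lambda(\zeta)-\lambda(e^{i\phi})|=\frac{h\rho}{|\zeta|}\,|1-\zeta e^{i\phi}|\,|1-\zeta e^{-i\phi}| .$$
The mean of $\log|1-\zeta e^{\pm i\phi}|$ is $0$ under $d\phi/2\pi$, and is $\log|1-\rho\zeta|$ under $P\,d\phi/2\pi$. Therefore
$$\log|\lambda(\zeta)|+\int\log|\lambda(\zeta)-x|\,d\nu(x)=\text{const}+f(\zeta).\tag{4}$$

Choose $n-m+1$ nodes $u_i\in[\alpha,b]$ such that $\nu_m=m^{-1}\sum_i\delta_{u_i}$ converges weakly to $\nu$. Let $\Omega(\lambda)=\prod_i(1-\lambda/u_i)$, and let $T$ be the Taylor polynomial of $1/\Omega$ at zero of degree $m-1$. Then $p=1-\Omega T$ lies in $\mathcal P_{m,n}$.

The Taylor coefficients of $1/\Omega$ are positive. Hence $0\le\Omega T\le1$ on $[0,\alpha)$. For the same reason, if $0<s<\alpha\le\lambda\le b$, then
$$|\Omega(\lambda)T(\lambda)|\le\frac{\lambda^m|\Omega(\lambda)|}{s^m\,\Omega(s)} .$$
Whenever $\lambda_m\to\lambda$, truncating the logarithm from below shows that
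$$\limsup_m\int\log|\lambda_m-x|\,d\nu_m\le\int\log|\lambda-x|\,d\nu .$$
At the point $s$ the integrals converge. Take $s=\lambda(\zeta)$ with $\zeta$ the maximizer of $f$. Compactness and (4) give
$$\sup_{[\alpha,b]}|1-p|\le\exp\Big(-m\max_{(\rho,1)}f+o(m)\Big).$$
Thus $\limsup\mathcal E(m,n)\le\mu([0,\alpha))$, and we let $\alpha\downarrow b/c^2$. If $\gamma<1$ and $a>b/c^2$, the choice $\alpha=a$ has $\rho=\sqrt\gamma$ and gives $\mathcal E(m,n)\le e^{-2m\Lambda+o(m)}$.

**Lower bound on the limit.** Let $p$ be optimal. It is a projection of $1$, so $\int p^2d\mu\le1$. Since $p(0)=0$, we have $\mathcal E(m,n)\ge\mu(\{0\})$. This suffices when $b/c^2\le a$.

Otherwise fix $\alpha\in(a,b/c^2)$, and put
$$\Phi(\zeta)=(1-\zeta^2)\,\zeta^nM(\zeta)^{-m},\qquad F(\zeta)=\Phi(\zeta)\,p(\lambda(\zeta)).$$
The function $\zeta^np(\lambda(\zeta))$ is a polynomial that vanishes to order at least $m$ at $\rho$. So $F$ is analytic on the closed unit disc. By (3) and Cauchy's formula, $F(\zeta)$ is bounded uniformly in $m$ at each fixed $\zeta\in(\rho,1)$. Consequently
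$$|p(\lambda(\zeta))|\le e^{mf(\zeta)+o(m)}\to0 .$$
So $p\to0$ pointwise on $[0,\alpha)$, and Fatou's lemma gives $\liminf\mathcal E(m,n)\ge\mu([0,\alpha))$. Let $\alpha\uparrow b/c^2$, and note that $\mu$ has no atom there.

**Lower bound on the rate.** Let $\gamma<1$ and $\alpha=a>b/c^2$, and define $\Phi,F$ as above. Write $(1-\zeta^2)M(\zeta)^m=\sum_{j\ge0}\beta_j\zeta^j$. On $\mathbb T$ we have $\overline\Phi=-\zeta^{-n-2}(1-\zeta^2)M^m$, while $F$ has no negative Fourier coefficients. By (3),
$$C_2\,\mathcal E(m,n)\ge\|\Phi-F\|^2_{L^2(\mathbb T)}\ge\sum_{j>n+2}\beta_j^2 .$$

Let $y=e^{t/2}\in(1,1/\rho)$. The identity $|M|^2-1=(1-\rho^2)(|\zeta|^2-1)/|1-\rho\zeta|^2$ shows that, on the circle $|\zeta|=y$, the modulus $|M|$ is largest at $\zeta=y$. Parseval's identity then gives
$$\frac1m\log\sum_j\beta_j^2e^{tj}\to\Psi(t):=2\log M(e^{t/2}).$$
By (2), $\Psi'(t)=\sqrt{ab}/\lambda(1/y)$. This increases continuously from $\sqrt{b/a}<c$ to infinity.

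Choose $t$ with $\Psi'(t)>c$. Under the probability weights proportional to $\beta_j^2e^{tj}$, Chernoff's bound shows that $j/m\to\Psi'(t)$ in probability. Hence
$$\liminf\frac1m\log\sum_{j>n+2}\beta_j^2\ge\Psi(t)-t\Psi'(t).$$
Let $\Psi'(t)\downarrow c$. In the limit $1/y$ is the critical point of $f$. Since $M(1/y)=1/M(y)$, the right side tends to $-2f(1/y)=-2\Lambda$. ∎

### A.4 Proof of Theorem 3.3

Let $c=kw$. Let $\chi_N$ be the Chebyshev polynomial of degree $N$ for $[1,\kappa]$, normalized by $\chi_N(0)=1$. Its maximum modulus on $[1,\kappa]$ is
$$\delta_N=\frac2{\rho^N+\rho^{-N}}\in[\rho^N,2\rho^N].$$

**Part 1.** We may assume $w\le L$. Pass to the repeated chain, which has length $n=kL\ge c$, window $c$ and one pass per step. For this chain put $Y_t=W_t\cdots W_1G_{00}^{1/2}$ and $\eta=Y_0^{-1}x_q$. Then $G_{ts}=Y_tY_s^\top$ and $y_q=Y_n\eta$. The matrix $K_t=Y_t^\top Y_t$ has its spectrum in $[1,\kappa]$. Our model is linear in $x_q$, so assume $\|\eta\|=1$.

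For a vector $e$, call $Y_te$ its *value* at $t$. Call $(v_s)$ a *key* of $e$ if $e=\sum_sY_s^\top v_s$. Keys can be added and subtracted. One head can perform either of two operations.

- **(i)** In one pass, it turns a key supported on visible steps into the value at any visible step.
- **(ii)** Let $p(\lambda)=\lambda q(\lambda)$. In $\deg p-1$ passes during which $t$ is visible, it turns $Y_te$ into $q(G_{tt})Y_te$. This is a key of $p(K_t)e$ supported on $t$.

*Construction.* Put
$$N=\lceil\sqrt c\,\rceil,\qquad R=\lfloor c/N\rfloor,\qquad\delta=2\rho^N,\qquad X_j=\chi_N(K_{jN}).$$
Then $\|X_j\|\le\delta$. For large $L$ we have $R\ge3$ and $\delta\le1/4$. Call step $jN$ *checkpoint $j$*, and call steps $jN,\dots,jN+N-1$ *phase $j$*.

After phase $j$, the model holds keys of vectors $a_j^0,\dots,a_j^{R-1}$. The key of $a_j^u$ is supported on checkpoints $j-u,\dots,j$. In phase $0$, operation (ii) applied to $x_q$ gives $a_0^0=(I-X_0)\eta$, and the other vectors are zero.

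In phase $j\ge1$, the first pass computes the value of each $a_{j-1}^u$ at checkpoint $j$. This is allowed because $RN\le c$. The other $N-1$ passes compute keys of $(I-X_j)a_{j-1}^u$ at checkpoint $j$. Subtraction gives keys of $X_ja_{j-1}^u$.

For the oldest vector $e_j:=a_{j-1}^{R-1}$, this last key is about to leave the window. The model therefore keeps applying (ii) to the value of $e_j$, for $RN-1$ passes in total. By the end of phase $j+R-1$, it has a key of $(X_j-X_j^R)e_j$ at checkpoint $j$.

Write $A_j=\sum_ua_j^u$, and treat terms containing $e_i$ with $i\le0$ as zero. The model sets
$$a_j^0=(I-X_j)A_{j-1},\qquad a_j^u=X_ja_{j-1}^{u-1}\quad(1\le u\le R-2),$$
$$a_j^{R-1}=X_ja_{j-1}^{R-2}+(X_i-X_i^R)e_i,\qquad i=j-R+1 .$$
All keys have the required supports. At most $2R\le2\sqrt c$ heads are active in any pass.

*Error.* Summing the updates gives $A_j=A_{j-1}-X_je_j+(X_i-X_i^R)e_i$. Therefore
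$$A_j=A_0-\sum_{i=j-R+2}^{j}X_ie_i-\sum_{i\le j-R+1}X_i^Re_i .\tag{5}$$
Let $\Delta=\delta+5R\delta^R+5n\delta^{2R-1}$. Since $n\le cL$ and $N(2R-1)\ge2c-3N$, there is $C'=C'(\kappa)$ with
$$n\delta^{2R-1}\le L\rho^{2c-C'\sqrt c}.$$
For $C$ large enough, $\Delta\to0$ as $L\to\infty$, uniformly over $c\ge c^*+C\sqrt{\log L}$. In particular, we may assume $\Delta\le1$.

We claim that for every $j$,
$$\|a_j^u\|\le\tfrac52\delta^u\ \ (u\le R-2),\qquad\|a_j^{R-1}\|\le5\delta^{R-1},\qquad\|A_j-\eta\|\le\Delta .$$
These bounds hold for $j=0$. Inductively, the first follows from $(1+\delta)\|A_{j-1}\|\le5/2$. The second follows from $\frac52\delta^{R-1}+2\delta\cdot5\delta^{R-1}\le5\delta^{R-1}$. The third follows from (5).

Let $J=\lfloor n/N\rfloor\ge2$. Checkpoint $J-1$ is visible at step $n$, because $2N\le c$. In its last pass the model outputs $\hat y_q=Y_na_{J-1}^0$. Since $\|y_q\|\ge1$,
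$$\|\hat y_q-y_q\|\le\sqrt\kappa\,(\Delta+2\delta)\,\|y_q\| .$$
This proves Part 1.

**Part 2.** We construct a random prompt on which the errors from different windows must add up. Now let $N=2c$, $\delta=\delta_N$ and $m=\lfloor(L-1)/w\rfloor$.

*A family of measures.* Let $u_0<\dots<u_N$ be the extremal points of $\chi_N$ in $[1,\kappa]$, so that $\chi_N(u_i)=(-1)^i\delta$. Let $\ell_i$ be the Lagrange basis for these points. The sign of $\ell_i(0)$ is $(-1)^i$. Put $\pi_i=\delta|\ell_i(0)|$. Then
$$\sum_i(-1)^i\pi_i\,p(u_i)=\delta\,p(0)\qquad(\deg p\le N).$$
Taking $p=\chi_N$ shows that $\sum_i\pi_i=1$. For $\sigma\in[0,1]$, define the probability measure
$$\nu_\sigma(\{u_i\})=\pi_i\,\frac{1+(-1)^i\sigma}{1+\sigma\delta}.$$
For every $p\in\mathcal P_{1,N}$,
$$\int p\,d\nu_\sigma=(1+\sigma\delta)^{-1}\int p\,d\nu_0 .\tag{6}$$
Draw $\sigma$ uniformly from $[0,1]$, and then draw $\lambda_1,\dots,\lambda_m$ independently from $\nu_\sigma$. Take $d$ independent copies of this whole experiment. Let $Z_j$ be the diagonal matrix formed by the $d$ copies of $\lambda_j$.

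*The prompt.* Put $K_t=Z_j$ on the block of steps $(j-1)w<t\le jw$, for $1\le j\le m$. Put $K_t=I$ at all other steps, including $0$ and $L$. Choose example inputs with $G_{00}=I$, which is possible for $D\ge d$. With independent Haar matrices $U_t$, define
$$z_{t,i}=U_tK_t^{1/2}U_0^\top x_i .$$
This prompt is $\kappa$-conditioned. It has the form required by Lemma A.1, with $B_{ts}=K_t^{1/2}K_s^{1/2}$.

A path ending at $L$ cannot skip a block. A block has a visible member during at most $2w$ steps, that is, during at most $N$ passes. So the matrix of the path is $\prod_jZ_j^{n_j}$ with $1\le n_j\le N$.

The corresponding monomials are linearly independent in $L^2$, because $(\lambda_1,\dots,\lambda_m)$ has full support on $\{u_0,\dots,u_N\}^m$. Normalized traces converge by the law of large numbers. By Lemma A.1, the limiting average loss is at least $\min_p\mathbb E(1-p(\lambda_1,\dots,\lambda_m))^2$, where $p$ ranges over the span of these monomials.

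*The bound.* By (6), $\mathbb E[p\mid\sigma]$ is a constant multiple of $g(\sigma)=(1+\sigma\delta)^{-m}$. Jensen's inequality gives
$$\mathbb E(1-p)^2\ge\min_{\theta\in\mathbb R}\mathbb E(1-\theta g)^2=1-\frac{(\mathbb Eg)^2}{\mathbb Eg^2}.$$
Since $\delta\le1$, we have $e^{-m\delta\sigma}\le g\le e^{-m\delta\sigma/2}$. Hence $\mathbb Eg\le2/(m\delta)$ and $\mathbb Eg^2\ge(1-e^{-2m\delta})/(2m\delta)$. When $m\delta\ge1$, the limiting average loss is therefore at least $1-10/(m\delta)$.

If $c\le c^*-C\log\log L$, then $w=O(\log L)$ and
$$m\delta\ge m\rho^{2c}=\Omega\big((\log L)^{2C\log(1/\rho)-1}\big).$$
This tends to infinity when $C$ is large enough. Every prompt in the construction has $\mathbb E\|y_q\|^2=d$, so some prompt has loss at least the average. ∎

### A.5 Proof of Theorem 4.1

**Model-independent errors.** A model with the plain prompt can draw the matrices $A_s^{(j)}$ itself. Suppose an augmented head submits $v_s$ for the correct rows and $\tilde v_s^{(j)}$ for the wrong rows. The plain model submits $v_s+\sum_jA_s^{(j)\top}\tilde v_s^{(j)}$. It obtains the outputs for the wrong rows by multiplying its own output by $A_{s'}^{(j)}$. Conversely, an augmented model can ignore the wrong rows. So the optimal losses agree.

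**Model-generated errors, lower bound.** In the notation of Appendix A.2,
$$\tilde z_{t,i}^{(j)}=U_tS^jU_0^\top x_i=G_{tt}^{\,j}z_{t,i}\qquad(j\le t).$$
The simulation above therefore applies with $A_s^{(j)}=G_{ss}^{\,j}$, or zero when $j>s$. It needs $r$ passes to form the submitted vectors, one pass to submit them, and $r$ passes to form the outputs. The number of heads grows by a constant factor. By Theorem 3.1, the optimal loss is at least $\mathcal E(\lceil L/w\rceil,(2r+1)kL)$.

**Model-generated errors, upper bound.** Put $c=(2r+1)kw$ and $m=\lfloor(L-r-1)/w\rfloor$. For visible steps $s,s'\ge r$, a head can choose its key and value rows so as to apply $U_{s'}S^jU_s^\top$, for any $1\le j\le2r+1$.

After $r$ ordinary steps, the model holds $U_rS^r\xi$. Suppose it holds $U_sS^e\xi$ after step $s\ge r$. In the next $kw$ passes it can compute $U_{s+w}S^{e+j}\xi$ for any $1\le j\le c$. To do so, it works on the rows of step $s$ in the first $kw-1$ passes, idling as needed, and moves to step $s+w$ in the last pass.

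Do this $m$ times, for all exponents in parallel, and then move once more to reach step $L$. The number of heads does not depend on $d$. The model now holds $U_LS^e\xi$ for every $e$ with $r+1+m\le e\le r+1+cm$. The best linear combination has limiting loss $\mathcal E(r+1+m,\ r+1+cm)$.

By the statement proved in Appendix A.3, both bounds converge to $\mu([0,b/c^2])$. ∎
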